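\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=0pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RPP}{\left]0,+\infty\right[}
\newcommand{\UI}{\left]0,1\right]}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\emp}{\varnothing}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\cc}[1]{\mathbin{\overset{#1}{\scriptstyle\blacklozenge}}}
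\newcommand{\yos}[2]{{}^{#2}\!#1}
\newcommand{\LBL}{L^*\circ B\circ L}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\haus}{haus}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Sharp Convergence Criteria for Resolvent Cocompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The resolvent cocomposition of a maximally monotone operator $B$ and a
linear operator $L$ is known to graph-converge to $\LBL$ as its parameter
vanishes, provided that $\LBL$ is maximally monotone. Convergence for the
$\rho$-Hausdorff distances is known under further assumptions which keep
the multipliers bounded. We replace these hypotheses by an integral
condition that allows the multipliers to blow up, and we prove that the
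condition and the resulting rate are optimal for each order of growth.
For monotone perturbations of subdifferentials, we obtain
graph-convergence without a qualification condition and, when the
perturbation is bounded on bounded sets, a necessary and sufficient
condition for $\rho$-Hausdorff convergence. We also determine the linear
operators for which maximal monotonicity of $\LBL$ alone implies
$\rho$-Hausdorff convergence.

\medskip\noindent\textbf{Keywords.}
Bounded regularity, graph-convergence, monotone operator, resolvent
cocomposition, $\rho$-Hausdorff distance, variational composition.

\medskip\noindent\textbf{MSC classification.} 47H05, 47H14, 49J53.
\end{abstract}

\section{Introduction}

Two real Hilbert spaces $\HH$ and $\GG$ are given, and their scalar
products and norms are written $\scal{\cdot}{\cdot}$ and $\|\cdot\|$. In
the whole paper, $L\colon\HH\to\GG$ is a bounded linear operator such that
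$\|L\|\leq1$, $\Psi=\Id-L\circ L^*$, and $B\colon\GG\to2^\GG$ is maximally
monotone. The operation below is due to Combettes \cite{Comb23}, and its
dependence on the parameter was studied by Cornejo \cite{Corn24}. We
define it by the formula of \cite[Proposition~3.3(ii)]{Corn24}.

\begin{definition}
For $\gamma\in\RPP$, the \emph{resolvent cocomposition} of $B$ and $L$ is
\begin{equation}
\label{e:def}
A_\gamma=L\cc{\gamma}B=L^*\circ(B^{-1}+\gamma\Psi)^{-1}\circ L.
\end{equation}
\end{definition}

This operator is always maximally monotone
\cite[Corollary~4.5(ii)]{Corn24}, and it covers Yosida approximations,
resolvent comixtures, and resolvent averages. The main asymptotic result
of \cite{Corn24}, Proposition~5.12, assumes that $\LBL$ is maximally
monotone and states that $A_\gamma$ graph-converges to it as
$\gamma\downarrow0$. It gives convergence for the $\rho$-Hausdorff
distances if, moreover, $\ran(B\circ L)$ is bounded or $L^*$ is left
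invertible, that is, $L$ is surjective. Convergence in operator norm was
obtained later for bounded, self-adjoint, strongly monotone $B$
\cite[Theorem~3.6]{Corn25}.

Older work also bears on the question. By
\cite[Proposition~3.1(xii)]{Corn24}, the Yosida approximation of index
$\gamma$ of $A_\gamma$ is $L^*\circ\yos{B}{\gamma}\circ L$. The lower
limit of the graphs of the operators $A_\gamma$ is therefore the
variational composition of Pennanen, Revalski, and Th\'era \cite{Penn03},
which is modeled on the variational sum \cite{Atto94}; see also
\cite{Garc12}. It is known to be maximally monotone when the closure of
$\LBL$ is, and when $B=\partial g$ with $g\circ L$ proper \cite{Penn03}.
A further criterion comes from the extended sum and composition
\cite{Garc06}, since the extended sum is contained in the variational one
\cite{Garc09}. The estimates in $\rho$-Hausdorff distance that we know of,
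for sums \cite{Atto93} as well as in \cite{Corn24}, rest on bounded
multipliers, in the tradition of the Br\'ezis--Crandall--Pazy criterion
\cite{Brez70}.

Our aim is to find out how far both parts of
\cite[Proposition~5.12]{Corn24} extend. We measure the size of the
multipliers at $x\in\HH$ by a function $\kappa_x(t)$, which is bounded
when $\LBL$ is maximally monotone and is $O(t^{-1/2})$ as soon as $\ran L$
meets $\dom B$. We prove that the condition
$\int_0^1\kappa_x(t)t^{-1/2}dt<+\infty$ suffices for convergence, and that
the integral over $\left]0,\gamma\right]$ bounds the error
(Theorem~\ref{t:1}). For each order of growth, this bound is attained up
to a constant, and convergence can fail when the integral diverges
(Theorem~\ref{t:2}). The condition is thus optimal among growth
conditions; we do not claim that it is necessary for an individual
operator. For operators $B=\partial g+T$, we prove graph-convergence
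without any qualification condition (Theorem~\ref{t:3}) and, under a
boundedness assumption on $T$, we characterize $\rho$-Hausdorff
convergence by a property of $(g,L)$ alone (Theorem~\ref{t:4}). It follows
that the surjectivity of $L$ in \cite{Corn24} can be relaxed to
``surjective or of finite rank'', and no further (Corollary~\ref{c:L}).

Section~\ref{sec:2} collects notation and preliminary facts. The integral
condition and its optimality are the subject of Section~\ref{sec:3}.
Perturbed subdifferentials are treated in Section~\ref{sec:4}.

\section{Notation and background}
\label{sec:2}

For monotone operator theory and convex analysis we refer to
\cite{Livre}. Given $A\colon\HH\to2^\HH$, we write $J_A=(\Id+A)^{-1}$ and
$\yos{A}{\gamma}=(A^{-1}+\gamma\Id)^{-1}$. By Minty's theorem, a monotone
operator $A$ is maximally monotone if and only if $\ran(\Id+A)=\HH$, and
the resolvents of such operators are exactly the firmly nonexpansive maps
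defined on $\HH$. The distance function, indicator function, and normal
cone of a set $C$ are $d_C$, $\iota_C$, and $N_C$, and
$\cone C=\bigcup_{\alpha>0}\alpha C$. The class of proper lower
semicontinuous convex functions on $\GG$ is $\Gamma_0(\GG)$. The words
increasing and decreasing are meant in the wide sense.

We equip $\HH\times\HH$ with the norm $\max\{\|x\|,\|x^*\|\}$. For
$\rho\in\RPP$, the $\rho$-Hausdorff distance between two operators is
\begin{equation}
\haus_\rho(A,A')=\max\Big\{
\sup_{z\in\gra A,\,\|z\|\leq\rho}d_{\gra A'}(z),
\sup_{z\in\gra A',\,\|z\|\leq\rho}d_{\gra A}(z)\Big\}.
\end{equation}
We write $A_\gamma\xrightarrow{g}A$ if the graphs converge in the
Painlev\'e--Kuratowski sense as $\gamma\downarrow0$, and
$A_\gamma\xrightarrow{h}A$ if $\haus_\rho(A_\gamma,A)\to0$ for every
$\rho\in\RPP$. The symbol $O(\cdot)$ refers to a variable tending to $0$.

\begin{lemma}[\cite{Atto84}, {\cite[Propositions~1.1 and~1.2]{Atto93}}]
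\label{l:1}
Let $A\colon\HH\to2^\HH$ be maximally monotone and let $\lambda\in\RPP$.
Then:
\begin{enumerate}
\item\label{l:1i}
$A_\gamma\xrightarrow{g}A$ if and only if
$J_{\lambda A_\gamma}\to J_{\lambda A}$ pointwise.
\item\label{l:1ii}
$\haus_\rho(A_\gamma,A)\leq\sup_{\|x\|\leq2\rho}\|J_{A_\gamma}x-J_Ax\|$
for every $\rho\in\RPP$.
\item\label{l:1iii}
If $A_\gamma\xrightarrow{h}A$, then $J_{\lambda A_\gamma}\to J_{\lambda A}$
uniformly on bounded sets.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{l:2}
Let $0<\gamma\leq\lambda\leq1$, set $U=\lambda L\circ L^*+\gamma\Psi$, and
let $x\in\HH$. There is a unique $(v,y)\in\gra B$ such that $v=Lx-Uy$. Set
\begin{equation}
p=x-\lambda L^*y,\qquad u=\gamma\Psi y,\qquad E=\scal{Uy}{y}.
\end{equation}
Then:
\begin{enumerate}
\item\label{l:2i}
$v=Lp-u$ and $p=J_{\lambda A_\gamma}x$.
\item\label{l:2ii}
$\gamma\|y\|^2\leq E$, $\;\|x-p\|^2\leq\lambda E$,
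$\;\|Lx-v\|^2\leq\lambda E$, and
$\|u\|^2\leq\gamma\scal{u}{y}\leq\gamma E$.
\item\label{l:2iii}
Suppose that $\ran L\cap\dom B\neq\emp$ and $\lambda=1$. Then $E$ stays
bounded when $\gamma$ ranges over $\UI$ and $x$ over a bounded set.
\end{enumerate}
\end{lemma}
\begin{proof}
The operator $U$ is self-adjoint and
$\gamma\Id\preccurlyeq U\preccurlyeq\lambda\Id$. Hence $B^{-1}+U$ is
maximally and strongly monotone, and $Lx\in(B^{-1}+U)y$ has a unique
solution $y$.

\ref{l:2i}: The first identity is clear. It gives
$Lp\in(B^{-1}+\gamma\Psi)y$, so that $(x-p)/\lambda=L^*y\in A_\gamma p$.

\ref{l:2ii}: Use $\gamma\Id\preccurlyeq U$, $U^2\preccurlyeq\lambda U$,
$\Psi^2\preccurlyeq\Psi$, and $E=\lambda\|L^*y\|^2+\scal{u}{y}$.

\ref{l:2iii}: Fix $(Lq,w^*)\in\gra B$. From $\scal{v-Lq}{y-w^*}\geq0$ and
\ref{l:2ii} we get
\[
E\leq\scal{x-q}{L^*y}-\scal{v-Lq}{w^*}
\leq\|x-q\|\sqrt E+\big(\|x-q\|+\sqrt E\big)\|w^*\|,
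\]
and the claim follows.
\end{proof}

We call $(p,v,y,u,E)$ the \emph{$(\lambda,\gamma)$-state} of $x$, and $y$
its \emph{multiplier}.

\section{Convergence under an integral condition}
\label{sec:3}

No structure is imposed on $B$ in this section.

\subsection{The criterion}

\begin{definition}
For $x\in\HH$ and $t\in\UI$, set
\begin{equation}
\label{e:kappa}
\kappa_x(t)=\inf_{(v,y)\in\gra B}
\Big(\|y\|+\frac1t\|L(x-L^*y)-v\|\Big).
\end{equation}
\end{definition}

The function $\kappa_x$ is finite and decreasing. It is a $K$-functional
of the kind used by D.~Br\'ezis \cite{Brez73} to define interpolation
classes, and item~\ref{p:1i} below parallels the comparison of such
functionals with Yosida approximations. Item~\ref{p:1ii} adapts the
familiar estimate of the length of a regularization path; see, e.g.,
\cite{Atto96}. Item~\ref{p:1iii} is the estimate behind
\cite[Proposition~5.12]{Corn24}, with a better constant.

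\begin{proposition}
\label{p:1}
Let $x\in\HH$ and, for $\gamma\in\UI$, let
$(p_\gamma,v_\gamma,y_\gamma,u_\gamma,E_\gamma)$ be its
$(1,\gamma)$-state. Then, for $0<\mu\leq\gamma\leq1$:
\begin{enumerate}
\item\label{p:1i}
$\kappa_x(\gamma)/2\leq\|y_\gamma\|\leq2\kappa_x(\gamma)$.
\item\label{p:1ii}
$\|p_\gamma-p_\mu\|\leq\int_\mu^\gamma\kappa_x(t)t^{-1/2}dt$.
\item\label{p:1iii}
If $x=p+L^*y$ with $y\in B(Lp)$, then $\kappa_x\leq\|y\|$ and
$\|p_\gamma-p\|\leq\sqrt\gamma\,\|y\|/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Testing \eqref{e:kappa} with $(v_\gamma,y_\gamma)$ gives
$\kappa_x(\gamma)\leq\|y_\gamma\|+\|\Psi y_\gamma\|\leq2\|y_\gamma\|$. Now
take $(v,y)\in\gra B$ and set $r=L(x-L^*y)-v$, $d=y_\gamma-y$, and
$U=L\circ L^*+\gamma\Psi$. Then $v_\gamma-v=r-\gamma\Psi y-Ud$, and the
monotonicity of $B$ yields
\begin{equation}
\label{e:d}
\gamma\|d\|^2\leq\|L^*d\|^2+\gamma\scal{\Psi d}{d}=\scal{Ud}{d}
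\leq\scal{r-\gamma\Psi y}{d}.
\end{equation}
Thus $\|y_\gamma\|\leq\|y\|+\|d\|\leq2\|y\|+\|r\|/\gamma$. It remains to
take the infimum over $(v,y)$.

\ref{p:1ii}: Let $0<a\leq b\leq1$ and set $d=y_b-y_a$. We have
$L^*d=p_a-p_b$ and $v_b-v_a=L(p_b-p_a)-\Psi(ad+(b-a)y_b)$. Since
$\scal{v_b-v_a}{d}\geq0$,
\[
\|p_b-p_a\|^2\leq(b-a)\|y_b\|\,\|\Psi^{1/2}d\|-a\|\Psi^{1/2}d\|^2
\leq\frac{(b-a)^2}{4a}\|y_b\|^2.
\]
By \ref{p:1i}, and because $\kappa_x$ is decreasing,
\[
\|p_b-p_a\|\leq\frac{b-a}{\sqrt a}\,\kappa_x(b)
\leq\sqrt{\frac ba}\int_a^b\frac{\kappa_x(t)}{\sqrt t}\,dt.
\]
Sum over the partition of $[\mu,\gamma]$ into $n$ intervals with
$b/a=(\gamma/\mu)^{1/n}$, and let $n\to+\infty$.

\ref{p:1iii}: Take $v=Lp$ in the proof of \ref{p:1i}. Then $r=0$, so that
$\kappa_x\leq\|y\|$, and \eqref{e:d} gives
$\|p_\gamma-p\|^2=\|L^*d\|^2\leq-\gamma\scal{\Psi(y+d)}{d}
\leq\gamma\scal{\Psi y}{y}/4$.
\end{proof}

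By Lemma~\ref{l:2}\ref{l:2ii}--\ref{l:2iii} and
Proposition~\ref{p:1}\ref{p:1i}, $\kappa_x(t)=O(t^{-1/2})$ whenever
$\ran L\cap\dom B\neq\emp$. The next theorem asks only for a logarithmic
gain over this universal bound.

\begin{theorem}
\label{t:1}
Suppose that
\begin{equation}
\label{e:dini}
\int_0^1\frac{\kappa_x(t)}{\sqrt t}\,dt<+\infty
\quad\text{for every $x$ in a dense subset of $\HH$.}
\end{equation}
Then $\LBL$ has a maximally monotone extension $A$ such that:
\begin{enumerate}
\item\label{t:1i}
$L\cc{\gamma}B\xrightarrow{g}A$.
\item\label{t:1ii}
For every $\rho\in\RPP$ and every $\gamma\in\UI$,
\begin{equation}
\haus_\rho\big(L\cc{\gamma}B,A\big)\leq
\sup_{\|x\|\leq2\rho}\int_0^\gamma\frac{\kappa_x(t)}{\sqrt t}\,dt.
\end{equation}
\end{enumerate}
Condition \eqref{e:dini} holds in particular when the closure of $\LBL$ is
maximally monotone, and $A$ is then this closure.
\end{theorem}
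\begin{proof}
By Proposition~\ref{p:1}\ref{p:1ii}, the firmly nonexpansive maps
$J_{A_\gamma}$ converge on a dense set as $\gamma\downarrow0$, hence
everywhere. Their limit is firmly nonexpansive, so it equals $J_A$ for a
maximally monotone operator $A$. If $y\in B(Lp)$,
Proposition~\ref{p:1}\ref{p:1iii} gives $J_A(p+L^*y)=p$. Thus $A$ extends
$\LBL$.

\ref{t:1i}: Apply Lemma~\ref{l:1}\ref{l:1i}.

\ref{t:1ii}: Let $\mu\downarrow0$ in Proposition~\ref{p:1}\ref{p:1ii} and
apply Lemma~\ref{l:1}\ref{l:1ii}.

Finally, if the closure of $\LBL$ is maximally monotone, then
$\ran(\Id+\LBL)$ is dense, and $\kappa_x$ is bounded for each $x$ in this
set. As $\gra A$ is closed, $A$ extends that closure and so equals it.
\end{proof}

\begin{definition}
A \emph{gauge} is a decreasing function $\varphi\colon\UI\to\RPP$ such
that $\varphi(1)=1$ and $t\mapsto\sqrt t\,\varphi(t)$ is increasing. We
set $I_\varphi(\gamma)=\int_0^\gamma\varphi(t)t^{-1/2}dt
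\in\left]0,+\infty\right]$.
\end{definition}

For instance, $t^{-\alpha}$ is a gauge for $0\leq\alpha\leq1/2$. So is
$t^{-1/2}(1+|\ln t|/(2\beta))^{-\beta}$ for $\beta>0$, and in this case
$I_\varphi(1)$ is finite if and only if $\beta>1$.

\begin{corollary}
\label{c:1}
Let $\varphi$ be a gauge such that $I_\varphi(1)<+\infty$, and assume one
of the conditions below:
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{c:1a}
For every $\rho\in\RPP$, $\sup_{\|x\|\leq\rho}\kappa_x(t)=O(\varphi(t))$.
\item\label{c:1b}
$\ran L\cap\dom B\neq\emp$ and, for every $\rho\in\RPP$,
$\sup_{\|z\|\leq\rho}\|\yos{B}{t}(Lz)\|=O(\varphi(t))$.
\item\label{c:1c}
$\varphi\equiv1$ and $W=\cone(\dom B-\ran L)$ is a closed vector subspace.
\item\label{c:1d}
$\varphi\equiv1$, $\LBL$ is maximally monotone, and $\ran(B\circ L)$ is
bounded.
\end{enumerate}
Then \eqref{e:dini} holds and
$\haus_\rho(L\cc{\gamma}B,A)=O(I_\varphi(\gamma))$ for every
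$\rho\in\RPP$. In cases \ref{c:1c} and \ref{c:1d}, $A=\LBL$ and the rate
is $O(\sqrt\gamma)$.
\end{corollary}
\begin{proof}
Case \ref{c:1a} follows from Theorem~\ref{t:1}, and we reduce the others
to it. In cases \ref{c:1b} and \ref{c:1c}, $\ran L$ meets $\dom B$.
Consider the $(1,t)$-states of the points $x$ of a bounded set, with
$t\in\UI$. By Lemma~\ref{l:2}, the vectors $L^*y$ and $v$ stay bounded,
and by Proposition~\ref{p:1}\ref{p:1i} it is enough to estimate $\|y\|$.
Note that
\begin{equation}
\label{e:z}
v+ty=Lz,\quad\text{where}\quad z=x-(1-t)L^*y.
\end{equation}

\ref{c:1b}: By \eqref{e:z}, $y=\yos{B}{t}(Lz)$, and $z$ stays bounded.

\ref{c:1c}: We use the uniform boundedness argument of \cite{Riah96}. The
subspace $W$ contains $\dom B$ and $\ran L$, so $y\in W$ by \eqref{e:z}.
Fix $(w,w^*)\in\gra B$ and $q\in\HH$. Since
$\scal{v}{y}=\scal{x}{L^*y}-E$, the monotonicity of $B$ gives
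\[
\scal{w-Lq}{y}\leq\scal{x-q}{L^*y}+\scal{w-v}{w^*}.
\]
Hence the functionals $\scal{\cdot}{y}$ are pointwise bounded above on the
Hilbert space $W$, and the multipliers $y$ are bounded. Moreover, $\LBL$
is maximally monotone under \ref{c:1c} \cite[Corollary~25.6]{Livre}, so
that $A=\LBL$.

\ref{c:1d}: Combine Minty's theorem and Proposition~\ref{p:1}\ref{p:1iii}.
\end{proof}

A surjective $L$ satisfies \ref{c:1c}, so Theorem~\ref{t:1} and
Corollary~\ref{c:1} contain \cite[Proposition~5.12]{Corn24}. They also
apply when neither the closure of $\LBL$ nor the extended composition of
\cite{Garc06} is maximally monotone, as the following simple case shows.

\begin{example}
Let $\GG$ be the space of square-summable complex sequences
$(\zeta_n)_{n\geq1}$, viewed as a real Hilbert space, and let
$B\colon(\zeta_n)\mapsto(\mathrm in\zeta_n)$ on its natural domain.
Suppose that $\sum_nn^{3/2}|\zeta_n|^2<+\infty$ for every
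$(\zeta_n)\in\ran L$. Since $n^2/(1+t^2n^2)\leq n^{3/2}t^{-1/2}$, the
closed graph theorem gives a constant $c$ such that
$\|\yos{B}{t}(Lz)\|\leq ct^{-1/4}\|z\|$. By
Corollary~\ref{c:1}\ref{c:1b},
$\haus_\rho(A_\gamma,A)=O(\gamma^{1/4})$. For $\HH=\RR$ and
$L\colon\xi\mapsto(\xi n^{-3/2}/2)_{n\geq1}$, the graph of $\LBL$ is
$\{(0,0)\}$. The extended composition has the same graph, because a
skew-adjoint operator coincides with its $\varepsilon$-enlargements.
\end{example}

\subsection{Optimality}

We now show that neither the rate in Corollary~\ref{c:1} nor the
requirement $I_\varphi(1)<+\infty$ can be improved in case \ref{c:1a},
whatever the gauge.

\begin{theorem}
\label{t:2}
Let $\varphi$ be a gauge. Then:
\begin{enumerate}
\item\label{t:2i}
There exist an isometry $L\colon\ell^2\to\ell^2\oplus\ell^2$, a maximally
monotone operator $B$ whose domain is closed and contains $\ran L$, and
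$\rho\in\RPP$ such that $\LBL=\Id$, $\kappa_x\leq6\|x\|\varphi$ for every
$x\in\ell^2$, and
\begin{equation}
\label{e:low}
(\forall\gamma\in\UI)\quad
\haus_\rho\big(L\cc{\gamma}B,\LBL\big)\geq
\frac1{96}\min\{1,I_\varphi(\gamma)\}.
\end{equation}
In particular, $\rho$-Hausdorff convergence fails if
$I_\varphi(1)=+\infty$.
\item\label{t:2ii}
If $I_\varphi(1)=+\infty$, there exist an isometry $L\colon\RR\to\RR^2$
and a maximally monotone operator $B$ such that, for every $x\in\RR$,
$\kappa_x\leq(|x|+5)\varphi$ and $J_{A_\gamma}x$ has no limit as
$\gamma\downarrow0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $j\in\NN=\{0,1,\ldots\}$, set $t_j=4^{-j}$, $\varphi_j=\varphi(t_j)$,
$h_j=2^{-j}\varphi_j$, and $\delta_j=t_j\varphi_j$. Then $(\varphi_j)$
increases, $(h_j)$ decreases from $h_0=1$, and
$\delta_{j+1}\leq\delta_j/2$. If $\gamma\in\UI$ and
$t_k\leq\gamma<4t_k$, the two monotonicity properties of $\varphi$ give
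\begin{equation}
\label{e:I}
I_\varphi(\gamma)\leq2I_\varphi(\gamma/4)\leq2I_\varphi(t_k)
\leq2\ln4\sum_{j\geq k}h_j\leq3\sum_{j\geq k}h_j.
\end{equation}
Given $k\in\NN$ and $k\leq n\leq+\infty$, set $\beta_k=\varphi_k$,
$\beta_j=\varphi_j-\varphi_{j-1}$ for $j>k$, and
\begin{equation}
\label{e:b}
(\forall s\in\RPP)\quad
b(s)=\sum_{j=k}^n\beta_j\max\{0,1-s/\delta_j\}.
\end{equation}
The sum is locally finite. The function $b$ is continuous, piecewise
affine, and decreasing, and it is positive exactly on
$\left]0,\delta_k\right[$. Hence $s\mapsto s/b(s)$ is an increasing
homeomorphism from $\left]0,\delta_k\right[$ onto $\RPP$. Let $\sigma$ be
its inverse. We claim that, for $t\in\UI$ and $s>0$,
\begin{gather}
s\leq tb(s)\;\Rightarrow\;s/t\leq2\varphi(t),\label{e:b1}\\
t\geq t_k\;\Rightarrow\;\sigma(t)\geq\delta_k/2,\label{e:b2}\\
\int_0^{\delta_k/2}\sqrt{-b'}\geq\frac18\sum_{j=k}^nh_j.\label{e:b3}
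\end{gather}
For \eqref{e:b1}, pick $j$ such that $t_j\leq t<4t_j$, and note that
$\varphi_j\leq2\varphi(t)$. If $s\leq\delta_j$, then $s/t\leq\varphi_j$.
Otherwise, $s/t\leq b(s)\leq\sum_{k\leq i<j}\beta_i\leq\varphi_j$. Next,
\eqref{e:b2} follows from $b(\delta_k/2)\geq\varphi_k/2$. Finally, the
intervals $\left]\delta_j/4,\delta_j/2\right[$ are disjoint, and
$-b'\geq\beta_j/\delta_j$ almost everywhere on the $j$th one. Since
$\beta_j\leq\varphi_j$,
\[
\int_0^{\delta_k/2}\sqrt{-b'}
\geq\frac14\sum_{j=k}^n\sqrt{\beta_j\delta_j}
\geq\frac14\sum_{j=k}^n2^{-j}\beta_j
\geq\frac18\sum_{j=k}^n2^{-j}\sum_{i=k}^j\beta_i,
\]
which is \eqref{e:b3}.

\ref{t:2i}: For each $k\in\NN$, let $n$ be the least integer $n\geq k$
such that
\begin{equation}
\label{e:H}
H_k=\sum_{j=k}^nh_j\geq\frac12\min\Big\{1,\sum_{j\geq k}h_j\Big\}.
\end{equation}
Then $H_k\leq3/2$. Denote by $b_k$ and $\sigma_k$ the corresponding
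functions, with $b_k$ extended continuously to $0$, and set
\[
a_k(s)=\min\Big\{1,\int_0^s\sqrt{-b_k'}\Big\}
\quad\text{and}\quad c_k(s)=\int_0^sb_k.
\]
We have $0\leq c_k\leq\frac12\sum_{j=k}^n\beta_j\delta_j
\leq\frac12\sum_{j=k}^nh_j^2\leq1$. Fix $r>1$ large enough that there is
an increasing $C^2$ function $\chi\colon\RR\to[0,1]$ which equals $0$ on
$\left]-\infty,1\right]$, equals $1$ on $\left[r,+\infty\right[$, and
satisfies $|\chi''|\leq1/2$. For $\xi\in\RR$ and $s\geq0$, define
\begin{equation}
F_k(\xi,s)=\big(\xi+\chi'(\xi)c_k(s)+\chi(\xi)a_k(s),\;
-\chi(\xi)b_k(s)\big).
\end{equation}
This map is Lipschitzian, and it is $C^1$ off finitely many horizontal
lines. The symmetric part of its Jacobian matrix is
\[
\begin{bmatrix}
1+\chi''c_k+\chi'a_k&\chi a_k'/2\\
\chi a_k'/2&-\chi b_k'
\end{bmatrix}.
\]
It is positive semidefinite, since its first entry is at least $1/2$ and
$(\chi a_k')^2\leq-\chi b_k'$. Integrating along nonhorizontal segments
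and using continuity, we see that $F_k$ is monotone.

Let $P$ be the closed convex set of pairs
$((\xi_k),(s_k))\in\ell^2\oplus\ell^2$ such that $s_k\geq0$ for all $k$,
and let $F$ act on $P$ by applying $F_k$ to $(\xi_k,s_k)$. We have
$F_k(\xi,s)=(\xi,0)$ for $\xi\leq1$, and near any given point of $P$ only
a fixed finite set of coordinates $\xi_k$ can exceed $1$. Hence
$F\colon P\to\ell^2\oplus\ell^2$ is well defined, continuous, and
monotone. The sum of such a map and the normal cone to its domain is
maximally monotone \cite[Theorem~3]{Rock70}. Set $B=F+N_P$ and
$L\colon z\mapsto(z,0)$. Then $\dom B=P$, $\Psi\colon(z,s)\mapsto(0,s)$,
and $\LBL=\Id$ because $a_k(0)=c_k(0)=0$.

The $(1,t)$-state of $x\in\ell^2$ satisfies $v=(p,s)$ and $y=(x-p,-s/t)$
for some $s=(s_k)$. Write $p=(\xi_k)$. Since $0\in B0$, we have
$J_{A_t}0=0$, so that $\|p\|\leq\|x\|$ and $\|x-p\|\leq\|x\|$. If $s_k>0$,
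the inclusion $y\in Bv$ gives $s_k=t\chi(\xi_k)b_k(s_k)$. In that case
$\xi_k>1$ and, by \eqref{e:b1}, $s_k/t\leq2\varphi(t)$. There are at most
$\|x\|^2$ such indices. Therefore $\|y\|\leq3\|x\|\varphi(t)$, and
Proposition~\ref{p:1}\ref{p:1i} gives $\kappa_x\leq6\|x\|\varphi$.

Now let $\gamma\in\UI$, pick $k$ such that $t_k\leq\gamma<4t_k$, set
$s=\sigma_k(\gamma)$, and let $e_k$ be the $k$th unit vector of $\ell^2$.
The points $v=(re_k,se_k)$ and $y=Fv=((r+a_k(s))e_k,-b_k(s)e_k)$ satisfy
$v+\gamma\Psi y=L(re_k)$. By \eqref{e:def},
\[
\big(re_k,(r+a_k(s))e_k\big)\in\gra A_\gamma.
\]
This point has norm at most $\rho=r+1$, and its distance to $\gra\Id$ is
$a_k(s)/2$. By \eqref{e:b2}, \eqref{e:b3}, \eqref{e:H}, and \eqref{e:I},
$a_k(s)\geq H_k/8\geq\min\{1,I_\varphi(\gamma)\}/48$. This proves
\eqref{e:low}.

\ref{t:2ii}: Take $k=0$ and $n=+\infty$ in \eqref{e:b}, and set
$a(s)=\sin\int_s^1\sqrt{-b'}$. Since $(a')^2\leq-b'$, the map
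$(\xi,s)\mapsto(\xi+a(s),-b(s))$ is monotone on $\RR\times\RPP$, by the
argument used for $F_k$. Let $B$ be a maximally monotone extension of it
and let $L\colon\xi\mapsto(\xi,0)$. With $s=\sigma(\gamma)$, the
$(1,\gamma)$-state of $x\in\RR$ is given by
\[
p=\frac{x-a(s)}2,\qquad v=(p,s),\qquad
y=\Big(\frac{x+a(s)}2,-\frac s\gamma\Big).
\]
The bound on $\kappa_x$ follows from \eqref{e:b1} and
Proposition~\ref{p:1}\ref{p:1i}. By \eqref{e:I} and \eqref{e:b3},
$\int_0^1\sqrt{-b'}=+\infty$. Hence $a(\sigma(\gamma))$ takes both values
$\pm1$ for arbitrarily small $\gamma$, and $p$ has no limit.
\end{proof}

\section{Cocompositions of perturbed subdifferentials}
\label{sec:4}

For the operators which arise in variational inequalities, no growth
condition on the multipliers has to be assumed.

\begin{assumption}
\label{a:1}
The maximally monotone operator $B$ has the form $B=\partial g+T$, where
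$g\in\Gamma_0(\GG)$, $\ran L\cap\dom g\neq\emp$, and
$T\colon\GG\to2^\GG$ is monotone with $\dom g\subset\dom T$.
\end{assumption}

Under this assumption, we define $A\colon\HH\to2^\HH$ by declaring that
$x^*\in Ax$ if and only if $Lx\in\dom g$ and
\begin{equation}
\label{e:A}
\big(\forall q\in L^{-1}(\dom g)\big)\big(\forall w^*\in T(Lq)\big)\quad
g(Lx)-g(Lq)\leq\scal{x-q}{x^*-L^*w^*}.
\end{equation}
For $R\in\RPP$, we set $K_R=\{w\in\GG\mid\|w\|\leq R,\;g(w)\leq R\}$.

\begin{definition}
For $R\in\RPP$ and $\delta\geq0$, set (with $\sup\emp=0$)
\begin{equation}
\omega_R(\delta)=
\sup_{\substack{\|z\|\leq R,\;g(w)\leq R\\ \|Lz-w\|\leq\delta}}\;
\inf_{q\in\HH}\max\big\{\|q-z\|,\,g(Lq)-g(w)\big\}.
\end{equation}
The pair $(g,L)$ is \emph{boundedly regular} if
$\lim_{\delta\downarrow0}\omega_R(\delta)=0$ for every $R\in\RPP$.
\end{definition}

This is an epigraphical form of the bounded regularity of sets
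\cite{Baus96}. It is close to the uniform lower semicontinuity conditions
of fuzzy subdifferential calculus \cite{Borw96}.

In the proofs of Theorems~\ref{t:3} and~\ref{t:4}, we assume that
\begin{equation}
\label{e:norm}
0\in\dom g\quad\text{and}\quad g\geq0.
\end{equation}
There is no loss of generality in doing so. Indeed, take $Lz_0\in\dom g$
and a continuous affine minorant $\ell$ of $g(\cdot+Lz_0)$, and replace
$(g,T)$ by $(g(\cdot+Lz_0)-\ell,\,T(\cdot+Lz_0)+\nabla\ell)$. The graphs
of $A$ and of every $A_\gamma$ are translated by $(-z_0,0)$. For each $R$
there is an $R'$ such that the new set $K_R$ lies in a translate of the
old set $K_{R'}$, and such that the new modulus at $(R,\delta)$ is at most
$(1+\|\nabla\ell\|)(\omega_{R'}(\delta)+\delta)$ for $\delta\leq1$. The
same holds with old and new exchanged.

\subsection{Graph-convergence}

For $T=0$ we have $A=\partial(g\circ L)$, and the next result is then
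contained in \cite{Penn03}. The proof uses Minty's device, as in the
classical penalty method \cite{Lion69}.

\begin{theorem}
\label{t:3}
Under Assumption~\ref{a:1}, $A$ is a maximally monotone extension of
$\LBL$ and $L\cc{\gamma}B\xrightarrow{g}A$.
\end{theorem}
\begin{proof}
The subgradient inequality and the monotonicity of $T$ show that, for
$(v,y)\in\gra B$, $w\in\dom g$, and $w^*\in Tw$,
\begin{equation}
\label{e:basic}
g(v)-g(w)\leq\scal{v-w}{y-w^*}.
\end{equation}
In particular, $A$ extends $\LBL$. Given $(x_1,x_1^*)$ and $(x_2,x_2^*)$
in $\gra A$, add the two inequalities \eqref{e:A} with $q=(x_1+x_2)/2$ and
a common $w^*$. By convexity of $g$, this gives
$\scal{x_1-x_2}{x_1^*-x_2^*}\geq0$. Thus $A$ is monotone.

Fix $w_0^*\in T0$. By \eqref{e:basic} and Lemma~\ref{l:2}\ref{l:2ii}, the
$(\lambda,\gamma)$-state of a point $x$ satisfies
\begin{equation}
\label{e:apriori}
g(v)+E\leq g(0)+\|x\|\sqrt{E/\lambda}+\big(\|x\|+\sqrt E\big)\|w_0^*\|.
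\end{equation}
Hence, for fixed $\lambda$, the quantities $E$, $g(v)$, and $\|p\|$ stay
bounded when $\gamma\in\left]0,\lambda\right]$ and $x$ ranges over a
bounded set. Moreover, $\|u\|\leq\sqrt{\gamma E}\to0$ as
$\gamma\downarrow0$.

Now fix $x\in\HH$ and index its $(1,\gamma)$-state by $\gamma$. For
$q\in L^{-1}(\dom g)$ and $w^*\in T(Lq)$, \eqref{e:basic} and
Lemma~\ref{l:2} yield
\begin{equation}
\label{e:minty}
g(v_\gamma)-g(Lq)+\frac{\|u_\gamma\|^2}{\gamma}
\leq\scal{p_\gamma-q}{x-p_\gamma}-\scal{v_\gamma-Lq}{w^*}.
\end{equation}
Every sequence of parameters tending to $0$ has a subsequence
$(\gamma_n)$ along which $p_{\gamma_n}$ converges weakly to some $p$. Then
$v_{\gamma_n}\rightharpoonup Lp$, so that
$g(Lp)\leq\varliminf g(v_{\gamma_n})<+\infty$. We may therefore take $q=p$
in \eqref{e:minty}, which gives
\[
\|p_{\gamma_n}-p\|^2\leq g(Lp)-g(v_{\gamma_n})
+\scal{p_{\gamma_n}-p}{x-p}-\scal{v_{\gamma_n}-Lp}{w^*}.
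\]
Hence $p_{\gamma_n}\to p$. Passing to the limit in \eqref{e:minty} for
arbitrary $q$ and $w^*$, we obtain $x-p\in Ap$. Thus $\ran(\Id+A)=\HH$,
$A$ is maximally monotone, and $p=J_Ax$. Since this limit does not depend
on the subsequence, $J_{A_\gamma}x\to J_Ax$, and
Lemma~\ref{l:1}\ref{l:1i} applies.
\end{proof}

\subsection{A characterization of $\rho$-Hausdorff convergence}

No continuity of $T$ is required below, and the criterion does not
involve $T$.

\begin{theorem}
\label{t:4}
Suppose that Assumption~\ref{a:1} holds and that $T$ has a selection
$\tau\colon\dom g\to\GG$ which is bounded on each set $K_R$. Then:
\begin{enumerate}
\item\label{t:4i}
If $(g,L)$ is boundedly regular, then $L\cc{\gamma}B\xrightarrow{h}A$.
\item\label{t:4ii}
If $\theta\in\UI$ and $\omega_R(\delta)=O(\delta^\theta)$ for every $R$,
then $\haus_\rho(L\cc{\gamma}B,A)=O(\gamma^{\theta/(4-2\theta)})$ for
every $\rho\in\RPP$.
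\item\label{t:4iii}
If $L\cc{\gamma}B\xrightarrow{h}A$, then $(g,L)$ is boundedly regular.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:4i}: Let $\rho\in\RPP$. By \eqref{e:apriori}, there is an
$R\geq\max\{2\rho,g(0)\}$ which bounds $\|p_\gamma\|$, $g(v_\gamma)$, and
$E_\gamma$ for all the $(1,\gamma)$-states of the points $x$ with
$\|x\|\leq2\rho$. The choice $q=0$ shows that $\omega_R\leq R$. Let $M$
bound $\|\tau(\cdot)\|$ on $K_{2R+1}$.

Fix such a point $x$ and $0<\mu\leq\gamma\leq1$. Set
$\bar p=(p_\gamma+p_\mu)/2$, $\bar v=(v_\gamma+v_\mu)/2$, and
$\delta=\|L\bar p-\bar v\|=\|u_\gamma+u_\mu\|/2$. Then
\begin{equation}
\label{e:delta}
\frac{\delta^2}\gamma\leq\frac12\Big(\frac{\|u_\gamma\|^2}\gamma
+\frac{\|u_\mu\|^2}\mu\Big)\leq R.
\end{equation}
Let $\omega\in\left]\omega_R(\delta),R+1\right]$. Since $\|\bar p\|\leq R$
and $g(\bar v)\leq R$, there is a $q\in\HH$ such that
$\|q-\bar p\|\leq\omega$ and $g(Lq)\leq g(\bar v)+\omega$. In particular,
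$Lq\in K_{2R+1}$. Average the inequalities \eqref{e:minty} for $\gamma$
and $\mu$, with $w^*=\tau(Lq)$. By convexity of $g$ and \eqref{e:delta},
\[
-\omega+\frac{\delta^2}\gamma
\leq\scal{\bar p-q}{x-\bar p}-\frac14\|p_\gamma-p_\mu\|^2
-\scal{\bar v-Lq}{\tau(Lq)}.
\]
Here $\|x-\bar p\|\leq2R$ and $\|\bar v-Lq\|\leq\delta+\omega$. Letting
$\omega\downarrow\omega_R(\delta)$, we obtain
\begin{equation}
\label{e:cauchy}
\frac14\|p_\gamma-p_\mu\|^2+\frac{\delta^2}\gamma
\leq(1+2R+M)\big(\omega_R(\delta)+\delta\big).
\end{equation}
Since $\delta\leq\sqrt{\gamma R}$, the right-hand side tends to $0$ with
$\gamma$, uniformly in $x$ and $\mu$. By Theorem~\ref{t:3},
$p_\mu\to J_Ax$ as $\mu\downarrow0$, and we conclude by
Lemma~\ref{l:1}\ref{l:1ii}.

\ref{t:4ii}: For small $\gamma$, the right-hand side of \eqref{e:cauchy}
is at most $c\delta^\theta$, where $c$ does not depend on $x$, $\gamma$,
or $\mu$. Thus $\delta\leq(c\gamma)^{1/(2-\theta)}$ and
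$\|p_\gamma-p_\mu\|^2\leq4c(c\gamma)^{\theta/(2-\theta)}$. We conclude as
in \ref{t:4i}.

\ref{t:4iii}: We recover values of $g$ from the resolvents by summing
along a segment, and we use monotonicity to cancel the contributions of
$T$. Fix $R\geq\max\{1,g(0)\}$ and
$\varepsilon\in\left]0,1/6\right]$, and let $M\geq1$ bound
$\|\tau(\cdot)\|$ on $K_{R+1}$. It suffices to find $\delta>0$ such that
$\omega_R(\delta)\leq6\varepsilon$. To each state we attach the number
$\Phi=g(v)+E/2$.

\emph{Step 1: two inequalities.}
Consider the $(\lambda,\gamma)$-state of a point $x$. If $w\in K_{R+1}$
and $\|Lx-w\|\leq\delta$, then \eqref{e:basic} and
Lemma~\ref{l:2}\ref{l:2ii} give
$g(v)-g(w)\leq\delta\sqrt{E/\gamma}-E+M(\delta+\sqrt{\lambda E})$. Using
$\alpha\sqrt E\leq\alpha^2+E/4$ twice, we get
\begin{equation}
\label{e:P1}
\Phi\leq g(w)+\delta^2/\gamma+\delta M+\lambda M^2.
\end{equation}
Next, mark with tildes the $(\lambda,\gamma)$-state of a second point
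$\tilde x$. Since $\scal{U\tilde y}{y}\leq(E+\tilde E)/2$, we have
$\scal{v-\tilde v}{y}\leq\scal{x-\tilde x}{L^*y}-E/2+\tilde E/2$. Hence
\eqref{e:basic} with $w=\tilde v$ gives
\begin{equation}
\label{e:P2}
\Phi-\tilde\Phi\leq\scal{x-\tilde x}{L^*y}
-\scal{v-\tilde v}{\tau\tilde v}.
\end{equation}

\emph{Step 2: choice of the parameters.}
As $g$ is lower semicontinuous at $0$, there is an integer $m$ such that
$6RM/m\leq\varepsilon$ and $g(v)\geq g(0)-\varepsilon$ whenever
$\|v\|\leq2R/m$. Set $\eta=\varepsilon/(8mM)$, so that
$\eta\leq R/m\leq\varepsilon$. Choose $\lambda\in\UI$ such that
$\lambda M^2\leq\varepsilon/2$ and $\sqrt{2\lambda(R+1)}\leq\eta/3$. By
Lemma~\ref{l:1}\ref{l:1iii}, there is a
$\gamma\in\left]0,\lambda\right]$ such that
\begin{equation}
\label{e:unif}
\|J_{\lambda A_\gamma}x-J_{\lambda A_\mu}x\|
\leq\min\{\eta/3,\lambda\varepsilon/R\}
\quad\text{whenever $\|x\|\leq R$ and $0<\mu\leq\gamma$.}
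\end{equation}
Finally, choose $\delta\in\UI$ such that
$\delta^2/\gamma+\delta M\leq\varepsilon/2$.

Let $z\in\HH$ and $w\in\GG$ satisfy $\|z\|\leq R$, $g(w)\leq R$, and
$\|Lz-w\|\leq\delta$. For $0\leq i\leq m$, set $z_i=iz/m$ and $w_i=iw/m$.
Then $g(w_i)\leq R$, $w_i\in K_{R+1}$, and $\|Lz_i-w_i\|\leq\delta$. Let
$(p_i,v_i,y_i,u_i,E_i)$ be the $(\lambda,\gamma)$-state of $z_i$, and mark
with primes its $(\lambda,\mu)$-state, where $0<\mu\leq\gamma$. By
\eqref{e:P1},
\begin{equation}
\label{e:Phi}
\Phi_i\leq g(w_i)+\varepsilon\leq R+1.
\end{equation}
Thus $E_i\leq2(R+1)$, and Lemma~\ref{l:2}\ref{l:2ii} shows that
$\|p_i-z_i\|$ and $\|v_i-Lz_i\|$ are at most $\eta/3$. In particular,
$v_i\in K_{R+1}$. By \eqref{e:unif}, $\|p_i'-z_i\|\leq2\eta/3$. Moreover,
$v_i'=Lp_i'-u_i'$, and $u_i'\to0$ as $\mu\downarrow0$ by
\eqref{e:apriori}. From now on, $\mu$ is so small that
\begin{equation}
\label{e:close}
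\|v_i-Lz_i\|\leq\eta\quad\text{and}\quad\|v_i'-Lz_i\|\leq\eta
\qquad(0\leq i\leq m).
\end{equation}
Since $\|v_1\|\leq2R/m$, we have $\Phi_1\geq g(0)-\varepsilon$. On the
other hand, \eqref{e:P1} with $x=0$, $w=0$, and $\delta=0$ gives
$\Phi_0'\leq g(0)+\varepsilon$. Hence
\begin{equation}
\label{e:start}
\Phi_0'-\Phi_1\leq2\varepsilon.
\end{equation}

\emph{Step 3: summation.}
We prove by induction that
\begin{equation}
\label{e:ind}
\Phi_k'\leq g(w_{k+1})+6\varepsilon\qquad(0\leq k\leq m-1).
\end{equation}
For $k=0$, this follows from \eqref{e:Phi} and \eqref{e:start}. Let
$1\leq k\leq m-1$ and suppose that \eqref{e:ind} holds for all smaller
indices. Then $v_i'\in K_{R+1}$ for $i\leq k-1$. For $1\leq i\leq k$,
\eqref{e:P2} yields
\begin{align*}
\Phi_i'-\Phi_{i-1}'&\leq\scal{z/m}{L^*y_i'}
-\scal{v_i'-v_{i-1}'}{\tau v_{i-1}'},\\
\Phi_i-\Phi_{i+1}&\leq-\scal{z/m}{L^*y_i}
+\scal{v_{i+1}-v_i}{\tau v_{i+1}}.
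\end{align*}
By \eqref{e:unif},
$\|L^*y_i'-L^*y_i\|=\|p_i-p_i'\|/\lambda\leq\varepsilon/R$. By
\eqref{e:close}, the differences $v_i'-v_{i-1}'$ and $v_{i+1}-v_i$ lie
within $2\eta$ of $Lz/m$. Set $c_i=\scal{Lz/m}{\tau v_i}$ for $i\leq m$
and $c_i'=\scal{Lz/m}{\tau v_i'}$ for $i\leq k-1$. These numbers are at
most $RM/m$ in absolute value. Adding the $2k$ inequalities, we obtain
\begin{equation}
\label{e:sum}
\Phi_k'-\Phi_0'+\Phi_1-\Phi_{k+1}\leq\varepsilon+4m\eta M
+\sum_{i=2}^{k+1}c_i-\sum_{i=0}^{k-1}c_i'.
\end{equation}
For $2\leq i\leq k-2$, the monotonicity of $T$ and \eqref{e:close} give
\[
0\leq\scal{v_{i+1}'-v_i}{\tau v_{i+1}'-\tau v_i}
\leq c_{i+1}'-c_i+4\eta M.
\]
Pairing $c_i$ with $c_{i+1}'$ for these indices leaves at most three terms
in each sum. The right-hand side of \eqref{e:sum} is therefore at most
$\varepsilon+8m\eta M+6RM/m\leq3\varepsilon$. Together with \eqref{e:Phi}
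and \eqref{e:start}, this proves \eqref{e:ind}.

\emph{Step 4: conclusion.}
Set $q=J_{\lambda A}z_{m-1}$. As $\mu\downarrow0$, we have $p_{m-1}'\to q$
and $v_{m-1}'\to Lq$. Hence $\|q-z\|\leq\eta+R/m\leq2\varepsilon$. By
\eqref{e:ind} with $k=m-1$ and the lower semicontinuity of $g$,
$g(Lq)\leq g(w)+6\varepsilon$. Since $\delta$ was chosen independently of
$(z,w)$, we conclude that $\omega_R(\delta)\leq6\varepsilon$.
\end{proof}

\subsection{Consequences}

With $T=0$, Theorem~\ref{t:4} says that
$L\cc{\gamma}\partial g\xrightarrow{h}\partial(g\circ L)$ if and only if
$(g,L)$ is boundedly regular. This convergence was obtained for
Lipschitzian $g$ in \cite[Corollary~5.15(ii)]{Corn24}. Taking $T=B$
instead leads to the next statement.

\begin{corollary}
\label{c:closed}
Suppose that $C=\dom B$ is closed and meets $\ran L$. Then:
\begin{enumerate}
\item
$L\cc{\gamma}B$ graph-converges to a maximally monotone extension $A$ of
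$\LBL$.
\item\label{c:closedii}
Suppose that $w\mapsto d_{Bw}(0)$ is bounded on the bounded subsets of
$C$. Then $L\cc{\gamma}B\xrightarrow{h}A$ if and only if, for every
bounded sequence $(z_n)$ in $\HH$,
\begin{equation}
\label{e:reg}
d_C(Lz_n)\to0\quad\Rightarrow\quad d_{L^{-1}(C)}(z_n)\to0.
\end{equation}
\end{enumerate}
\end{corollary}
\begin{proof}
The set $C$ is convex, being the closure of the domain of a maximally
monotone operator, and $B=N_C+B$ by maximality. Apply Theorems~\ref{t:3}
and~\ref{t:4} with $g=\iota_C$, $T=B$, and the minimal norm selection of
$B$. In this case,
$\omega_R(\delta)=\sup\{d_{L^{-1}(C)}(z)\mid\|z\|\leq R,\;
d_C(Lz)\leq\delta\}$.
\end{proof}

\begin{remark}
The boundedness assumptions in Theorem~\ref{t:4} and
Corollary~\ref{c:closed}\ref{c:closedii} cannot be dropped. Indeed, the
operator of Theorem~\ref{t:2}\ref{t:2i} satisfies $L^{-1}(C)=\HH$, hence
\eqref{e:reg}, but $\rho$-Hausdorff convergence fails for it when
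$I_\varphi(1)=+\infty$.
\end{remark}

\begin{example}[resolvent average]
Let $B_1,\ldots,B_m$ be maximally monotone operators on $\HH$ whose
domains $C_1,\ldots,C_m$ are closed and have a common point, and let
$\alpha_1,\ldots,\alpha_m$ be positive numbers with sum $1$. Then the
resolvent average
\[
\Big(\sum_{k=1}^m\alpha_k(B_k+\gamma^{-1}\Id)^{-1}\Big)^{-1}
-\gamma^{-1}\Id
\]
graph-converges to a maximally monotone extension of
$\sum_k\alpha_kB_k$. If each function $z\mapsto d_{B_kz}(0)$ is bounded on
the bounded subsets of $C_k$, then $\rho$-Hausdorff convergence holds if
and only if $(C_k)_{1\leq k\leq m}$ is boundedly regular in the sense of
\cite{Baus96}, that is, $\max_kd_{C_k}(z_n)\to0$ implies
$d_{\bigcap_kC_k}(z_n)\to0$ for bounded sequences $(z_n)$.
\end{example}
\begin{proof}
By \cite[Example~3.11]{Corn24}, the resolvent average is $L\cc{\gamma}B$
with $Lz=(\sqrt{\alpha_k}z)_k$ and
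$B(w_k)_k=\prod_k\sqrt{\alpha_k}B_k(w_k/\sqrt{\alpha_k})$. For
$C=\dom B$, we have $L^{-1}(C)=\bigcap_kC_k$ and
$d_C^2(Lz)=\sum_k\alpha_kd_{C_k}^2(z)$. Now apply
Corollary~\ref{c:closed}.
\end{proof}

Our last result identifies the weakest hypothesis on $L$ alone under which
the conclusion of \cite[Proposition~5.12(ii)]{Corn24} is valid.

\begin{corollary}
\label{c:L}
The two properties below are equivalent:
\begin{enumerate}
\item\label{c:Li}
$L$ is surjective or has finite rank.
\item\label{c:Lii}
$L\cc{\gamma}B\xrightarrow{h}\LBL$ for every maximally monotone $B$ such
that $\LBL$ is maximally monotone.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:Li}$\Rightarrow$\ref{c:Lii}: The surjective case is covered by
Corollary~\ref{c:1}\ref{c:1c}. Suppose that $L$ has finite rank, and let
$Q$ be the projector onto the finite-dimensional space $(\ker L)^\perp$.
The multiplier of $x$ depends only on $Lx$, so that
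$\Id-J_{A_\gamma}=(\Id-J_{A_\gamma})\circ Q$. By Theorem~\ref{t:1}, these
nonexpansive maps converge pointwise to $\Id-J_{\LBL}$. The convergence is
uniform on compact sets, hence on bounded sets because $Q$ is compact. We
conclude by Lemma~\ref{l:1}\ref{l:1ii}.

\ref{c:Lii}$\Rightarrow$\ref{c:Li}: Suppose that \ref{c:Li} fails. We
construct an orthonormal sequence $(e_n)_{n\geq1}$ in $\HH$ and vectors
$f_n\in\GG$ such that $L^*f_n=e_n$ and
\begin{equation}
\label{e:C}
d_C(2Le_n)\to0,\quad\text{where}\quad
C=\{w\in\GG\mid(\forall n\geq1)\;\scal{w}{f_n}\leq1\}.
\end{equation}
If $\ran L$ is closed, then $\ker L^*$ contains a unit vector $f$. Take
any orthonormal sequence $(e_n)$ in the infinite-dimensional space
$\ran L^*$, and choose preimages $f_n$ such that $\scal{f}{f_n}=n$. Then
$2Le_n-f/n\in C$, and \eqref{e:C} holds.

If $\ran L$ is not closed, we proceed inductively. Given orthonormal
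vectors $e_1,\ldots,e_{n-1}$ in $\ran L^*$, set
$V=\ran L^*\cap\{e_1,\ldots,e_{n-1}\}^\perp$. Then $\ran L$ is the sum of
$L(\overline V)$ and a finite-dimensional space, so $L$ is not bounded
below on $V$. Pick a unit vector $e_n\in V$ such that $\|Le_n\|\leq1/n$,
and any preimage $f_n$. Since $0\in C$, \eqref{e:C} holds again.

Now set $B=N_C$ and
$D=L^{-1}(C)=\{z\in\HH\mid(\forall n\geq1)\;\scal{z}{e_n}\leq1\}$. Let
$z\in D$. Since $\scal{z}{e_n}\to0$, finitely many constraints are active
at $z$, and the others hold on a neighborhood of $z$. Thus $N_Dz$ consists
of the nonnegative combinations of the active vectors $e_n$, and
$N_Dz\subset L^*(N_C(Lz))$. By maximality of $N_D$, $\LBL=N_D$ is
maximally monotone. However, $d_D(2e_n)=1$, so \eqref{e:reg} fails. By
Corollary~\ref{c:closed}\ref{c:closedii}, \ref{c:Lii} fails as well.
\end{proof}

\begin{remark}
The resolvent composition of \cite{Comb23,Corn24} is
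$(L\cc{1/\gamma}B^{-1})^{-1}$, and inversion preserves both
graph-convergence and $\haus_\rho$. Applied to $B^{-1}$, the above results
therefore describe its convergence, as $\gamma\to+\infty$, to an extension
of the parallel composition $(L^*\circ B^{-1}\circ L)^{-1}$.
\end{remark}

\end{document}
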